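\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cU}{{\cal U}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\ind}[1]{{\bf 1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf Sampling noise lets deep residual networks \\
learn every invertible linear transformation \\
in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares regression from $\R^d$ to $\R^d$ using a composition of $L$ affine layers of width $d$, each initialized at the same multiple of the identity. Gradient descent on the population loss is known to fail from such a start, even when the target is a reflection, and perturbing the start can leave a running time exponential in $L$. We show that stochastic gradient descent (SGD) does not share this defect. With no regularizer and a single reduction of the step size, it reaches excess loss $\epsilon$ for every invertible target. The target need not be symmetric, be positive definite or have positive determinant. The inputs need not be isotropic, and the labels may be noisy. The number of steps is polynomial in $L$, $d$, the conditioning of the data and $1/\epsilon$, with $\log(1/\epsilon)$ in place of $1/\epsilon$ for noiseless labels. This holds with a common step size for all parameters if the label covariance has bounded condition number, and for any nonsingular label covariance if the output bias takes steps $L$ times larger. The proof shows that sampling noise, acting through the biases, destroys the balance between layers that gradient flow conserves. It drives the last layer to zero while shrinking the product of the others by only a polynomial factor.
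\end{abstract}

\section{Introduction}

Each layer of a residual network \citep{he} adds a learned correction to the identity. The simplest model in which to ask whether such networks can be trained is the linear one, where a target matrix $\Phi$ is approximated by a product $\Theta_L \cdots \Theta_1$ of $d \times d$ matrices.

\citet{HM} showed that, in this model, a target with positive determinant factors into layers close to the identity, and that the loss has no suboptimal critical points among such layers. \citet{BHL} asked whether gradient descent finds these factorizations. They proved that it does so in polynomial time if $\Phi$ is symmetric positive definite or close to the identity. They also proved that, for even $L$, it never learns a symmetric target with a negative eigenvalue, whatever the step sizes, and even with regularization toward the identity. \citet{shamir} showed that breaking the symmetry between layers does not cure this: already for $d=1$, gradient descent started near the identity needs exponentially many steps in $L$ to learn $x \mapsto -x$. The cause is that gradient flow keeps the layers balanced. To change the sign of the determinant, all layers must then approach singularity together, and there the gradient is exponentially small.

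These lower bounds concern exact gradients. This paper analyzes the algorithm that draws one example at a time, applied to layers that have the usual bias terms. Neither change is a remedy by itself (Section~\ref{s:failure}). We show that together they remove the obstruction.

Specifically, SGD that starts at $\Theta_j = \gamma^{1/L} I$, for an inverse-polynomial $\gamma$, and lowers its step size once, solves every least squares problem with bounded, centered data and nonsingular input and label covariances (Section~\ref{s:main}). In particular, it learns every invertible $\Phi$ from noiseless examples. The number of steps is polynomial in all parameters of the problem if the output bias takes steps $L$ times larger than the other parameters. With a common step size, the degree of the polynomial is at most proportional to the condition number of the label covariance.

For example, let $X$ be uniform on $\{-1,1\}^d$, let $Y = \diag(-1,1,\ldots,1) X$, and let $L$ be even. From the same starting point, gradient descent has excess loss at least $1/2$ forever, under any step sizes, while SGD with a common step size reaches $\epsilon$ in $\mathrm{poly}(d,L) \log(1/\epsilon)$ steps.

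The mechanism is the following. Sampling makes the biases fluctuate, and each fluctuation is passed to the output by the layers above it. On average, SGD responds by shrinking those layers. The last layer lies above the most sources of noise, so it shrinks fastest, and in doing so it shields the others. When it has reached zero, the product of the remaining layers has lost only a factor polynomial in $L$ (Section~\ref{s:first}). The gaps that have opened between the layers are nearly conserved once the step size is small. They keep the first $L-1$ layers invertible, so the loss falls geometrically, up to the sampling error, for every target (Section~\ref{s:second}).

The result has limits. The degrees of our polynomials are large, and we have not tried to reduce them. Each initial layer is within $\tilde O(1/L)$ of the identity, but our proof does not cover $\gamma = 1$. We also do not know whether a common step size gives a fully polynomial bound for ill-conditioned labels.

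{\bf Related work.}
Conservation of balance was identified by \citet{ACH} and \citet{DHL}. \citet{ACGH} proved linear convergence from a nearly balanced start whose loss is below that of every rank-deficient map. \citet{bah} studied gradient flow for general targets, and \citet{NBRT} studied convergence of SGD for linear networks. \citet{luo} gave a polynomial bound for four layers with a balancing regularizer and a target with equal singular values; over the reals it holds with probability about $1/2$, because of the sign of the determinant.

Polynomial bounds for arbitrary targets and depths have come from changing the network or its starting point. \citet{DH}, \citet{HXP} and \citet{ZLG} use wider hidden layers. Closest to our work, \citet{WWM} set the last layer to zero and the others to the identity, and prove that gradient descent then learns any target. Our analysis of the second phase follows their idea of using a conserved imbalance to keep the lower layers invertible. What is new here is that SGD manufactures such an imbalance from a balanced start.

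That SGD slowly changes the quantities conserved by gradient flow was observed by \citet{kunin} and developed by \citet{ziyin}; \citet{arditi} study which factorization it selects when a linear residual network learns the identity. \citet{blanc}, \citet{damian} and \citet{LWA} derived the drift that noise induces along a manifold of minimizers. Those works concern the choice among solutions. We use the drift to reach a solution, and must follow it with errors polynomial in the depth. Our averaging step is an instance of the perturbed test function method \citep{KY}. Separations between noisy and exact gradients were previously known for objectives and networks constructed for the purpose \citep{DJLJSP,AKMSS}. As far as we know, ours is the first for the deep linear residual model.

\section{Preliminaries}

\subsection{Setting}

Let $(X,Y)$ be a random pair in $\R^d \times \R^d$ with $\E X = \E Y = 0$, and put $\Sigma = \E XX^\top$ and $\Gamma = \E YY^\top$. We assume that, for some $K \geq 2$,
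\[
\|X\|, \|Y\| \leq K \ \mbox{ almost surely}, \qquad \Sigma, \Gamma \succeq I/K .
\]
The distribution may be uniform on a finite sample. The least squares matrix is $\Phi = \E[YX^\top]\Sigma^{-1}$, and its loss is $\ell_* = \E\|\Phi X - Y\|^2/2$. If $Y = \Phi X$, then $\Gamma$ is nonsingular exactly when $\Phi$ is. A singular $\Gamma$ can be repaired by adding independent centered noise to the labels, which does not change $\Phi$. We write $\kappa$ for the condition number of $\Gamma$.

The network has parameters $\theta = (\Theta, b)$, consisting of matrices $\Theta_1,\ldots,\Theta_L \in \R^{d\times d}$ and biases $b_1,\ldots,b_L \in \R^d$. On input $h_0 = x$ it computes
\[
h_j = \Theta_j h_{j-1} + b_j \quad (1 \leq j < L), \qquad
f_\theta(x) = \Theta_L h_{L-1} + \omega b_L .
\]
Here $\omega \in [1,\sqrt L]$ is fixed. The plain network has $\omega = 1$. Taking $\omega = \sqrt L$ amounts to multiplying the step size of the output bias by $L$, as happens when the residual branches are scaled by $1/\sqrt L$ and the output bias is not.

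Let $\Theta_{i:j} = \Theta_j \cdots \Theta_i$, with empty products equal to $I$, and let
\[
W = \Theta_{1:L}, \qquad B_j = \Theta_{j+1:L}, \qquad m = \sum_{j<L} B_j b_j + \omega b_L ,
\]
so that $f_\theta(x) = Wx + m$. Layer indices always start at $1$. The excess loss is
\[
\ell(\theta) = \tfrac12 \E\|f_\theta(X) - Y\|^2 - \ell_*
= \tfrac12 \|(W - \Phi)\Sigma^{1/2}\|_F^2 + \tfrac12 \|m\|^2 .
\]
A step of SGD draws a fresh $(X,Y)$ and sets $\theta^+ = \theta - \eta g$, where $g$ is the gradient of $\|f_\theta(X) - Y\|^2/2$. With $e = f_\theta(X) - Y$, the components of $g$ are $B_j^\top e\, h_{j-1}^\top$ for $\Theta_j$, $B_j^\top e$ for $b_j$ with $j<L$, and $\omega e$ for $b_L$.

\subsection{Tools and background}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\sigma_{\min}$ for the operator norm, Frobenius norm and least singular value. For vectors and tuples of parameters, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are Euclidean. If $N \succeq I$ is symmetric, the equation $NC + CN = A$ has a unique solution $C$. It satisfies $\|C\|_F \leq \|A\|_F/2$, and it is symmetric when $A$ is.

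The {\em imbalance} between layers $j$ and $j+1$ is
\[
D_j = \Theta_j\Theta_j^\top + b_j b_j^\top - \Theta_{j+1}^\top \Theta_{j+1}, \qquad j < L .
\]

\begin{lemma}
\label{l:imbalance}
A step of SGD changes $D_j$ by
\[
\eta^2 \Big( (1 + \|h_{j-1}\|^2)\, B_j^\top e e^\top B_j - \|B_{j+1}^\top e\|^2\, h_j h_j^\top \Big).
\]
In particular, $\|D_j^+ - D_j\|_2 \leq \eta^2 \|g\|^2$.
\end{lemma}
\begin{proof}
To first order in $\eta$, both $\Theta_j\Theta_j^\top + b_jb_j^\top$ and $\Theta_{j+1}^\top\Theta_{j+1}$ change by $-\eta(B_j^\top e h_j^\top + h_j e^\top B_j)$. Their second-order changes are the two displayed terms, each of which is positive semidefinite with norm at most $\eta^2\|g\|^2$.
\end{proof}

The summand $1$ comes from the bias, and it has no negative counterpart. It is the source of the effect that we analyze.

\section{Arbitrary targets}
\label{s:main}

In this section, we state the upper bound and reduce it to one lemma for each of the two step sizes.

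\subsection{Procedure and upper bound}

Initialize $\Theta_j = \gamma^{1/L} I$ and $b_j = 0$ for all $j$. Take $T_1$ steps of SGD with step size $\eta_1$, and then $T_2$ steps with step size $\eta_2$.

\begin{theorem}
\label{t:main}
There are absolute constants $c_1, c_2 \geq 1$ for which the following holds. Given $\epsilon, \delta \in (0,1)$, let
\[
M = \frac{dKL}{\delta}, \qquad \rho = \min\Big\{\kappa,\ 1 + \frac{L}{\omega^2}\Big\}, \qquad
\eta_1 = M^{-c_1\rho}, \qquad \gamma = \eta_1^3, \qquad G = \gamma^{-c_2},
\]
\[
T_1 = \Big\lceil \frac{K \ln(10^4 L^3)}{\eta_1^2} \Big\rceil, \qquad
\eta_2 = \frac{G^{-6}}{1 + \ell_*/\epsilon}, \qquad
T_2 = \Big\lceil \frac{G}{\eta_2} \ln \frac{8K^2}{\epsilon\delta} \Big\rceil .
\]
If $L \geq 6c_1 \rho \log_2 M$, then with probability at least $1-\delta$ the final iterate has $\ell(\theta) \leq \epsilon$. The total number of steps is
\[
M^{O(\rho)} \, (1 + \ell_*/\epsilon) \ln(2/\epsilon).
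\]
\end{theorem}

For $\omega = \sqrt L$ we have $\rho \leq 2$, so the bound is polynomial in all parameters. For $\omega = 1$ it is polynomial when $\kappa$ is bounded, for instance when the labels are whitened. The schedule depends on the distribution only through $K$, $\rho$ and $\ell_*$.

\subsection{Proof of Theorem~\ref{t:main}}

Let $\alpha = \gamma^{1/L}$. The condition on $L$ says that $\alpha^2 \geq 1/2$. We will see that the squared singular values of the layers follow, in the first phase, the scalar system
\begin{equation}
\label{e:scalar}
x_j' = -U_j, \qquad x_j(0) = \alpha^2, \qquad \mbox{where} \quad
U_j = \sum_{k<j} P_k, \quad P_k = \prod_{i=k+1}^{L} x_i .
\end{equation}
Put $Z = \sum_{j=1}^L U_j$. The next lemma says that the last layer collapses and that the others survive. Its proof is in Appendix~\ref{a:scalar}.

\begin{lemma}
\label{l:scalar}
The solution of (\ref{e:scalar}) exists for all times $s \geq 0$, satisfies $1 \geq x_1 \geq \cdots \geq x_L > 0$, and has a limit $(\bar x_1,\ldots,\bar x_L)$. Moreover:
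\begin{enumerate}
\item[(a)] $Z(s) \leq 2/(s + 4/L^2)$, and $U_j^2 \leq 2 P_{j-1} Z$ for $j \geq 2$;
\item[(b)] $0 \leq x_j(s) - \bar x_j \leq x_L(s) \leq \exp(-s)$, and $\bar x_L = 0$;
\item[(c)] $\bar x_j \geq 1/384$ for $j<L$, and $\prod_{j<L} \bar x_j \geq \gamma^2 L^{-c_0}$ for an absolute constant $c_0$.
\end{enumerate}
\end{lemma}

Let $\nu = 1/(400L^3)$. Say that $\theta$ is {\em ready} if
\[
\|D_j - (\bar x_j - \bar x_{j+1}) I\|_2 \leq \nu/4 \ \mbox{ for all } j<L, \qquad
\|b\|^2 \leq \eta_1^{4/5}, \qquad \ell(\theta) \leq K^2 .
\]

\begin{lemma}
\label{l:first}
If $c_1$ is large enough, the iterate after $T_1$ steps is ready with probability at least $1 - \delta/2$.
\end{lemma}

\begin{lemma}
\label{l:second}
If $c_1$ and $c_2$ are large enough, then from any ready point, $T_2$ steps of size $\eta_2$ lead to $\ell(\theta) \leq \epsilon$ with probability at least $1 - \delta/2$.
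\end{lemma}

These are proved in Sections~\ref{s:first} and~\ref{s:second}. Together they give the guarantee of Theorem~\ref{t:main}, and the number of steps follows from the choice of $T_1$ and $T_2$.

\section{The first phase}
\label{s:first}

In this section and Appendix~\ref{a:step}, $\eta = \eta_1$, and $O(\cdot)$ hides a factor $(dKL)^c$ with $c$ absolute. Thus $T_1 = O(\eta^{-2})$, and, for large $c_1$, any fixed positive power of $\eta$ outweighs such a factor. Rotating the data and conjugating the layers by one orthogonal matrix does not affect the algorithm, so we may assume that $\Gamma = \diag(\lambda_1,\ldots,\lambda_d)$. We have $1/K \leq \lambda_p \leq K^2$.

\subsection{The averaged dynamics}

Given $\Theta$, define $N$, $C$ and $\Xi$ by
\[
N = \omega^2 I + \sum_{k<L} B_k B_k^\top, \qquad NC + CN = \Gamma, \qquad \Xi = NC .
\]
For a direction $\Delta = (\Delta_1,\ldots,\Delta_L)$, let $V_k$ be the derivative of $B_k$ along $\Delta$, and define $S$ accordingly:
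\[
V_k = \sum_{j>k} B_j \Delta_j \Theta_{k+1:j-1}, \qquad S = \sum_{k<L} V_k B_k^\top .
\]
The average effect of a step on the weights will be $\eta^2 F(\Theta)$, where $F$ is given by $\ip{F}{\Delta} = -\ip{\Xi}{S}$. Equivalently,
\[
F_j = -B_j^\top \Xi H_j, \qquad H_j = \sum_{k<j} B_k \Theta_{k+1:j-1}^\top .
\]

A bound on the Lipschitz constant of $F$ would let errors grow exponentially in $L$. The following one-sided bound lets them grow only polynomially.

\begin{lemma}
\label{l:stable}
Let $\bar\Theta_j(\tau)$ be the diagonal matrix with entries $\sqrt{x_j(\lambda_p \tau)}$, $p = 1,\ldots,d$. Then $\bar\Theta' = F(\bar\Theta)$. For all $\tau \geq 0$ and all $\Delta$, the derivative of $F$ at $\bar\Theta(\tau)$ satisfies
\[
\ip{DF\,\Delta}{\Delta} \leq \frac{2\rho}{\tau + 4/(KL)^2}\, \|\Delta\|^2 .
\]
\end{lemma}
\begin{proof}
At $\bar\Theta(\tau)$, the matrices $N$ and $C$ are diagonal, with entries $N_p$ and $C_p = \lambda_p/(2N_p)$, and $\Xi = \Gamma/2$. The $p$th diagonal entries of $B_j$ and $H_j$ are $\sqrt{P_j}$ and $U_j/\sqrt{P_{j-1}}$, evaluated at $s = \lambda_p\tau$. So that of $F_j$ is $-\lambda_p U_j/(2\sqrt{x_j})$, which proves the first claim.

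Let a dot denote the derivative along $\Delta$, and put $v^2 = \sum_{k<L} \|\Gamma^{1/2} V_k\|_F^2$. We have $\dot V_k = 2\sum_{j>k} V_j \Delta_j \Theta_{k+1:j-1}$, where $V_L = 0$. Differentiating $\ip{F}{\Delta} = -\ip{\Xi}{S}$ therefore gives
\begin{equation}
\label{e:three}
\ip{DF\,\Delta}{\Delta} = -\frac{v^2}{2} - \sum_j \ip{\Gamma H_j}{V_j \Delta_j} - \ip{\dot\Xi}{S} .
\end{equation}
Let $Z_* = \max_p \lambda_p Z(\lambda_p\tau)$. By Lemma~\ref{l:scalar}(a), $\|\Gamma^{1/2} H_j\|_2^2 \leq 2Z_*$. Hence
\[
\Big| \sum_j \ip{\Gamma H_j}{V_j\Delta_j} \Big|
\leq \sqrt{2Z_*} \sum_j \|\Gamma^{1/2}V_j\|_F \|\Delta_j\|_F
\leq \sqrt{2Z_*}\, v \|\Delta\| .
\]

For the last term of (\ref{e:three}), note that $\dot N = S + S^\top$. Differentiating the equation for $C$ gives $\dot C_{pq} = -\dot N_{pq}(C_p + C_q)/(N_p + N_q)$, and so
\[
\dot\Xi_{pq} = \dot N_{pq} C_q + N_p \dot C_{pq} = \frac{(\lambda_q - \lambda_p)(S_{pq} + S_{qp})}{2(N_p + N_q)} .
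\]
The products $S_{pq}S_{qp}$ cancel in $\ip{\dot\Xi}{S}$ by antisymmetry. By Cauchy--Schwarz, $S_{pq}^2 \leq (N_q - \omega^2) \sum_k (V_k)_{pq}^2$. Thus
\[
-\ip{\dot\Xi}{S} = \sum_{p,q} \frac{(\lambda_p - \lambda_q) S_{pq}^2}{2(N_p + N_q)}
\leq \frac12 \sum_{p,q} \Big(1 - \frac{\lambda_q}{\lambda_p}\Big)_+ \frac{N_q - \omega^2}{N_p + N_q}\ \lambda_p \sum_k (V_k)_{pq}^2 .
\]
The first factor in each summand is at most $1 - 1/\kappa$. Since $N_q - \omega^2 \leq L$, the second is at most $L/(L + \omega^2)$. Their product is therefore at most $1 - 1/\rho$, and $-\ip{\dot\Xi}{S} \leq (1 - 1/\rho)v^2/2$. Altogether,
\[
\ip{DF\,\Delta}{\Delta} \leq -\frac{v^2}{2\rho} + \sqrt{2Z_*}\, v\|\Delta\| \leq \rho Z_* \|\Delta\|^2 ,
\]
and Lemma~\ref{l:scalar}(a) gives $Z_* \leq 2/(\tau + 4/(KL)^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:first}}

Let $\cU$ be the convex set on which $\|b\| \leq 2$ and $\|\Theta_j\|_2 \leq 1 + 2/L$ for all $j$. On $\cU$, every product of distinct layers has norm at most $8$, and each differentiation of such a product yields at most $L$ terms. Also $N \succeq I$. So $m$, $N^{-1}$, $C$, $F$ and their derivatives of any fixed order are $O(1)$ on $\cU$.

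We need three estimates for a single step. They control the output $m$ at input zero, the biases, and the weights. The proof is in Appendix~\ref{a:step}.

\begin{lemma}
\label{l:step}
There are functions $\Psi$ and, for each unit direction $\Delta$, $\chi_\Delta$, with
\[
\max\{0, \|b\|^2 - \|m\|^2\} \leq \Psi \leq \|b\|^2, \qquad \chi_\Delta = O(\|b\|^2) \ \mbox{ on } \cU,
\]
and a number $1 \leq Q = O(1)$, such that the following hold for a step of size $\eta$ from any $\theta$ with $\|b\| \leq 1$ and $\max_j \|\Theta_j\|_2 \leq \alpha(1 + 1/L)$. The step has length $O(\eta)$, and:
\begin{enumerate}
\item[(a)] $\|m^+\|^2 \leq (1-\eta)\|m\|^2 + \eta\xi + Q\eta^2$, where $\E\xi = 0$ and $|\xi| \leq Q\|m\|$;
\item[(b)] $\E\Psi^+ - \Psi \leq O(\eta\|m\|^3\|b\| + \eta^2\|m\|\|b\| + \eta^3)$;
\item[(c)] the function $\phi = \ip{\Theta}{\Delta} + \chi_\Delta$ satisfies $\phi^+ - \phi = O(\eta\|b\| + \eta^2)$ and
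\[
\E\phi^+ - \phi = \eta^2 \ip{F(\Theta)}{\Delta} + O(\eta\|b\|^3 + \eta^2\|b\|^2 + \eta^3).
\]
\end{enumerate}
\end{lemma}

Let $\tau_t = \eta^2 t$, and let $t_*$ be the first step at which one of the conditions
\[
\mbox{(i) } \|m^{(t)}\| \leq \eta^{19/40}, \qquad
\mbox{(ii) } \|b^{(t)}\| \leq \eta^{2/5}, \qquad
\mbox{(iii) } \|\Theta^{(t)} - \bar\Theta(\tau_t)\| \leq \eta^{1/10}
\]
fails. Since $\|\bar\Theta_j\|_2 \leq \alpha$, Lemma~\ref{l:step} applies at every $t < t_*$. We show that $t_* \leq T_1$ is unlikely, taking the conditions in turn.

For (i), let $\mu = 1/(Q^2\eta)$. Lemma~\ref{l:step}(a) and Hoeffding's lemma give
\[
\E\exp(\mu\|m^+\|^2) \leq \exp\big((1 - \eta/2)\mu\|m\|^2 + \eta\big).
\]
By Jensen's inequality, $\psi_t = \E[\exp(\mu\|m^{(t)}\|^2)\ind{t \leq t_*}]$ satisfies $\psi_{t+1} \leq \exp(\eta)\,\psi_t^{1-\eta/2}$. As $\psi_0 = 1$, we get $\psi_t \leq \exp(2)$ for all $t$. So the probability that $t_* \leq T_1$ and (i) fails at $t_*$ is at most $T_1 \exp(2 - \eta^{-1/20}/Q^2)$.

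For (ii), Lemma~\ref{l:step}(b) bounds the expected increase of $\Psi$ at each step before $t_*$ by $O(\eta^{113/40})$. Since $\Psi$ starts at $0$, its expectation at step $\min\{t_*,T_1\}$ is $O(\eta^{33/40})$. If (ii) fails there while (i) holds, then $\Psi \geq \eta^{32/40}/2$. By Markov's inequality, this has probability $O(\eta^{1/40})$.

For (iii), apply Lemma~\ref{l:step}(c) to each of the $d^2L$ coordinate directions. Before $t_*$, the increments of $\phi$ are $O(\eta^{7/5})$, and their conditional means are $\eta^2\ip{F}{\Delta} + O(\eta^{11/5})$. The martingale part of $\phi$, stopped at $\min\{t_*,T_1\}$, has variance $O(\eta^{4/5})$. By Doob's inequality, except with probability $O(\eta^{2/5})$, all these martingales stay below $\eta^{1/5}$ in absolute value. Also $\chi_\Delta = O(\eta^{4/5})$ up to and including step $t_*$. On this event, for all $t \leq \min\{t_*,T_1\}$,
\[
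\Theta^{(t)} = \Theta^{(0)} + \eta^2 \sum_{0 \leq s<t} F(\Theta^{(s)}) + r_t, \qquad \|r_t\| = O(\eta^{1/5}).
\]
Put $z_t = \Theta^{(t)} - r_t - \bar\Theta(\tau_t)$, so that $z_0 = 0$. For $t < \min\{t_*,T_1\}$, expanding $F$ about $\bar\Theta(\tau_t)$ and using (iii) for the quadratic remainder gives
\[
z_{t+1} = \big(I + \eta^2 DF(\bar\Theta(\tau_t))\big) z_t + O(\eta^{11/5}).
\]
By Lemma~\ref{l:stable}, the operator in parentheses has norm at most
\[
1 + \frac{2\rho\eta^2}{\tau_t + 4/(KL)^2} + O(\eta^4).
\]
Comparing a sum with an integral, the product of these bounds over $t<T_1$ is at most $2(1 + K^2L^2\tau_{T_1})^{2\rho}$. Hence, for all $t \leq \min\{t_*,T_1\}$,
\[
\|\Theta^{(t)} - \bar\Theta(\tau_t)\| \leq M^{c\rho}\,\eta^{1/5}
\]
with $c$ absolute. For large $c_1$ this is below $\eta^{1/10}$, so (iii) does not fail on this event.

For large $c_1$, the three probabilities sum to at most $\delta/2$. It remains to check that (i)--(iii) at step $T_1$ imply readiness. We have $\lambda_p\tau_{T_1} \geq \ln(10^4L^3)$ for all $p$, so Lemma~\ref{l:scalar}(b) gives
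\[
\|D_j - (\bar x_j - \bar x_{j+1})I\|_2 \leq 10^{-4}L^{-3} + 6\eta^{1/10} + \eta^{4/5} \leq \nu/4 .
\]
The bound on $b$ is (ii). Finally, $\|W\|_2 \leq 3\gamma$ and $\|\Phi\Sigma^{1/2}\|_F \leq K$, so $\ell \leq (1+3\gamma)^2K^2/2 + \|m\|^2/2 \leq K^2$. This proves Lemma~\ref{l:first}.

\section{The second phase}
\label{s:second}

\subsection{Consequences of imbalance}

Let $\cG$ be the set of $\theta$ with
\[
\|D_j - (\bar x_j - \bar x_{j+1})I\|_2 \leq \nu/2 \ \mbox{ for all } j<L, \qquad
\|b\|^2 \leq \nu/2, \qquad \ell(\theta) \leq 16K^2/\delta .
\]

\begin{lemma}
\label{l:region}
If $c_2$ is large enough, every $\theta \in \cG$ has the following properties:
\begin{enumerate}
\item[(a)] $\|\nabla^2\ell\|_2 \leq G$ at all points within distance $1/L$ of $\theta$;
\item[(b)] almost surely, $\|g\| \leq G\|e\|$ and $\|e\| \leq G$;
\item[(c)] $\|\nabla\ell(\theta)\|^2 \geq 2\ell(\theta)/G$.
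\end{enumerate}
\end{lemma}
\begin{proof}
On $\cG$ we have
\begin{equation}
\label{e:graded}
\|\Theta_j\Theta_j^\top - \Theta_{j+1}^\top\Theta_{j+1} - (\bar x_j - \bar x_{j+1})I\|_2 \leq \nu .
\end{equation}
The layers are square, so $\Theta_j\Theta_j^\top$ and $\Theta_j^\top\Theta_j$ have the same eigenvalues. Applying (\ref{e:graded}) downward from layer $L$, and then Lemma~\ref{l:scalar}(c), gives $\sigma_{\min}(\Theta_j)^2 \geq \bar x_j - L\nu \geq (1 - 1/L)\bar x_j$ for $j<L$. Hence
\begin{equation}
\label{e:lower}
\sigma_{\min}(\Theta_{1:L-1})^2 \geq \gamma^2L^{-c_0}/3 .
\end{equation}

Next we bound $\Lambda = \prod_j \max\{1, \|\Theta_j\|_2^2\}$. Let $\zeta = \|\Theta_1\|_2^2 - \bar x_1$. Applying (\ref{e:graded}) upward gives $\|\Theta_j\|_2^2 \leq \bar x_j + \zeta + L\nu$. If $\zeta \leq 1/L$, then $\Lambda \leq (1 + 2/L)^L \leq 8$.

Suppose $\zeta > 1/L$. Let $v_0$ be a top right singular vector of $\Theta_1$, let $v_j = \Theta_{1:j}v_0$, and let $a_j = \|v_j\|^2/\|v_{j-1}\|^2$. Since $\|v_j\|^2 = v_{j-1}^\top\Theta_j^\top v_j$, Cauchy--Schwarz gives $\|\Theta_j^\top v_j\|^2 \geq a_j\|v_j\|^2$. Evaluating (\ref{e:graded}) at $v_j$ then yields $a_{j+1} \geq a_j - (\bar x_j - \bar x_{j+1}) - \nu$. By induction, the $v_j$ are nonzero and
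\[
a_j \geq \bar x_j + \zeta - L\nu \geq \Big(1 - \frac{1}{2L}\Big)(\bar x_j + \zeta + L\nu).
\]
As $\prod_j a_j \leq \|W\|_2^2$, we get $\prod_j(\bar x_j + \zeta + L\nu) \leq 2\|W\|_2^2$. The $j$th factor here is at least $\bar x_j$ for $j<L$, and the last is at least $1/L$. So
\[
\Lambda \leq \frac{2L\|W\|_2^2}{\prod_{j<L}\bar x_j}.
\]
Also $\|W\|_2 \leq \sqrt K(\sqrt{2\ell} + K)$. Since $M \leq 1/\gamma$, in both cases $\Lambda \leq \gamma^{-c}$ with $c$ absolute.

Within distance $1/L$ of $\theta$, every product of distinct layers has norm at most $3\sqrt\Lambda$. The output and its first two derivatives are sums of polynomially many terms built from such products, the input and the biases. This gives (a) and (b).

For (c), let $h$ be the value of $h_{L-1}$ at input zero, and let $A = (W-\Phi)\Sigma\,\Theta_{1:L-1}^\top$. The gradients of $\ell$ in $\Theta_L$ and $b_L$ are $A + mh^\top$ and $\omega m$. Therefore
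\[
\|\nabla\ell\|^2 \geq \|A + mh^\top\|_F^2 + \|m\|^2 \geq \frac{\|A\|_F^2 + \|m\|^2}{2 + 2\|h\|^2}.
\]
Now $\|h\|^2 \leq L\Lambda$, and (\ref{e:lower}) gives $\|A\|_F^2 \geq \gamma^2L^{-c_0}\|(W-\Phi)\Sigma^{1/2}\|_F^2/(3K)$. This proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{l:second}}

Let $\eta = \eta_2$, count steps from the start of the second phase, and write $\ell_t$ for the excess loss after $t$ steps. Let $t_*$ be the first step at which $\theta \notin \cG$, and let $\bar t = \min\{t_*, T_2\}$.

A step from $\cG$ has length at most $\eta G^2 \leq 1/L$, and $\E\|g\|^2 \leq G^2\E\|e\|^2 = 2G^2(\ell + \ell_*)$. By Lemma~\ref{l:region} and $\eta \leq G^{-4}$,
\begin{equation}
\label{e:descent}
\E\ell^+ \leq \ell - \frac{2\eta}{G}\ell + \frac{G\eta^2}{2}\E\|g\|^2
\leq \Big(1 - \frac{\eta}{G}\Big)\ell + \eta^2G^3\ell_* .
\end{equation}
Consequently,
\begin{equation}
\label{e:decay}
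\E[\ell_t\ind{t \leq t_*}] \leq (1 - \eta/G)^tK^2 + \eta G^4\ell_* .
\end{equation}
Summing over $t$ bounds the expected sum of squared step lengths:
\[
\beta := \E\sum_{0 \leq t<\bar t}\eta^2\|g_t\|^2
\leq 2\eta^2G^2\Big(\frac{GK^2}{\eta} + 2T_2\ell_*\Big)
\leq 2G^{-3}\Big(K^2 + 4\epsilon\ln\frac{8K^2}{\epsilon\delta}\Big) \leq G^{-2}.
\]
Here we used $\eta\ell_* \leq \epsilon G^{-6}$, and took $c_2$ large.

There are three ways to have left $\cG$ at step $\bar t$, and we bound each by Markov's inequality.
\begin{itemize}
\item Some $D_j$ has moved by more than $\nu/4$. By Lemma~\ref{l:imbalance}, this has probability at most $4\beta/\nu$.
\item We have $\|b\|^2 > \nu/2$. A step changes $\|b\|^2$ by at most $-2\eta\, e^\top m + \eta^2\|g\|^2$, and $\E e = m$ because the data are centered. So $\E\|b^{(\bar t)}\|^2 \leq \eta_1^{4/5} + \beta$, and the probability is at most $2(\eta_1^{4/5} + \beta)/\nu$.
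\item We have $\ell > 16K^2/\delta$. The first inequality of (\ref{e:descent}) gives $\E\ell_{\bar t} \leq K^2 + G\beta \leq 2K^2$, so the probability is at most $\delta/8$.
\end{itemize}
For large $c_1$ and $c_2$, these sum to at most $\delta/4$. By (\ref{e:decay}) and the choice of $T_2$, the probability that $t_* > T_2$ and $\ell_{T_2} > \epsilon$ is at most $\delta/8 + G^{-2} \leq \delta/4$. This proves Lemma~\ref{l:second}, and with it Theorem~\ref{t:main}.

\section{Failure}
\label{s:failure}

In this section, we record that Theorem~\ref{t:main} is false if either the sampling or the biases are removed. Part (a) below is the lower bound of \citet{BHL}, and part (b) is the known invariance of rank under balanced gradient flow \citep{bah}. We include the short proofs to confirm that they apply to our networks.

\begin{proposition}
\label{p:failure}
Let $L \geq 2$, and start from $\Theta_j = \gamma^{1/L}I$ and $b = 0$, for any $\gamma>0$.
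\begin{enumerate}
\item[(a)] If $L$ is even, $\Sigma = I$, and $\Phi$ is symmetric with an eigenvalue $-\lambda<0$, then gradient descent on $\ell$, with any step sizes, has $\ell \geq \lambda^2/2$ at all times.
\item[(b)] If $\det\Phi<0$, then gradient flow on $\ell$ has $\ell \geq \sigma_{\min}(\Phi\Sigma^{1/2})^2/2$ at all times.
\item[(c)] If $L$ is even, $d = 1$, $\Phi<0$, and the biases are held at zero, then SGD, with any step sizes, has $\ell \geq \Phi^2\Sigma/2$ at all times.
\end{enumerate}
\end{proposition}
\begin{proof}
The gradient of $\ell$ in $b$ vanishes when $m=0$, so the biases stay at zero in (a) and (b).

In (a), by induction, all layers equal one polynomial in $\Phi$. So $W$ is an even power of a symmetric matrix, hence positive semidefinite, and $\|W - \Phi\|_F \geq \lambda$. In (c), the layers likewise remain equal, so $W \geq 0$.

In (b), the cancellation in Lemma~\ref{l:imbalance} shows that $D_j = 0$ at all times. So the layers have the same singular values, and $\Theta_2\Theta_1^{-\top}$ is orthogonal as long as they are invertible. Then
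\[
(\ln\det\Theta_1)' = -\ip{B_2\,\Theta_2\Theta_1^{-\top}}{(W-\Phi)\Sigma}
\]
is bounded on bounded time intervals, so no layer becomes singular and $\det W>0$. The segment from $W\Sigma^{1/2}$ to $\Phi\Sigma^{1/2}$ thus contains a singular matrix, which gives the bound.
\end{proof}

Part (b) covers an open set of targets, and Theorem~\ref{t:main} applies to all of them. On these targets, the sampling error of SGD is what makes learning possible.

\appendix

\section{Proof of Lemma~\ref{l:scalar}}
\label{a:scalar}

Each $U_j$ is a multiple of $x_j$. So the $x_j$ stay positive and are nonincreasing, and hence the solution exists for all time and converges. Since $(x_j - x_{j+1})' = P_j \geq 0$, the $x_j$ stay ordered. All of them are at most $1$, so $P_k \leq P_{k+1} \leq 1$.

For (a), write $l = L-k$ and $l' = L-k'$, where $k,k'<L$. Then $Z = \sum_k lP_k$, and
\[
(\ln P_k)' = -\sum_{j>k}\frac{U_j}{x_j} \leq -\sum_{j>k}U_j = -\sum_{k'}\min\{l,l'\}P_{k'} .
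\]
Symmetrizing in $k$ and $k'$,
\[
Z' \leq -\frac12\sum_{k,k'}(l + l')\min\{l,l'\}P_kP_{k'} \leq -\frac12\sum_{k,k'} l\,l'P_kP_{k'} = -\frac{Z^2}{2}.
\]
With $Z(0) \leq L^2/2$, this gives the bound on $Z$. Also,
\[
U_j^2 \leq 2\sum_{k \leq k'<j}P_kP_{k'} \leq 2P_{j-1}\sum_{k<j}(j-k)P_k \leq 2P_{j-1}Z .
\]

For (b), we have $U_L \geq P_{L-1} = x_L$, so $x_L \leq \exp(-s)$ and $\bar x_L = 0$. The difference $x_j - x_L$ is nondecreasing with limit $\bar x_j$, so $x_j - \bar x_j \leq x_L$.

For (c), part (a) gives $U_L \leq \sqrt{2Z} \leq 2/\sqrt s$, and hence $x_L \geq 1/2 - 4\sqrt s$. Since $(x_{L-1} - x_L)' = x_L$,
\[
\bar x_{L-1} \geq \int_0^{1/64}\big(1/2 - 4\sqrt s\big)\,ds = \frac{1}{384},
\]
and the same bound holds for all $j<L$ by the ordering. Next, $(\ln P_k)' \leq -U_L/x_L \leq -1$ for all $k<L$, so $Z' \leq -Z$. Using (a) for $s \leq 1$ and this decay afterward,
\[
\int_0^\infty Z\,ds \leq 2\ln(1 + L^2/4) + 2 \leq 4\ln L + 2 .
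\]
Therefore
\[
\sum_{j<L}\ln\frac{\alpha^2}{\bar x_j} = \int_0^\infty\sum_{j<L}\frac{U_j}{x_j}\,ds \leq 384\,(4\ln L + 2).
\]
As $\alpha^{2(L-1)} \geq \gamma^2$ and $L \geq 2$, this proves (c).

\section{Proof of Lemma~\ref{l:step}}
\label{a:step}

Let $J = (J_\Theta, J_b)$ be the Jacobian of $m$ with respect to $\theta$. Then $J_b = (B_1,\ldots,B_{L-1},\omega I)$, $m = J_bb$ and $N = J_bJ_b^\top$, while $J_\Theta$ is linear in $b$. Put
\[
\cN = JJ^\top = N + J_\Theta J_\Theta^\top \succeq N \succeq I .
\]
The functions defined below are built from $J$, $N^{-1}$, $\cN^{-1}$ and solutions of equations $NC + CN = A$. So they and their derivatives of any fixed order are $O(1)$ on $\cU$.

The input $X$ enters the gradient $g$ only through $WX$ and the terms $B_j^\top e\,(\Theta_{1:j-1}X)^\top$. Under the hypothesis of the lemma, $\|W\|_2$ and $\|B_j\|_2\|\Theta_{1:j-1}\|_2$ are at most $4\gamma = 4\eta^3$. Hence
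\[
\theta^+ = \tilde\theta + O(\eta^4), \qquad \mbox{where} \quad \tilde\theta = \theta - \eta J^\top\tilde e, \quad \tilde e = m - Y .
\]
The step has length $O(\eta)$, so it stays in $\cU$. An error $O(\eta^4)$ is absorbed by each claimed bound, so we may work with $\tilde\theta$. Note that $\E\tilde e = m$ and $\E\tilde e\tilde e^\top = \Gamma + mm^\top$. Note also that $m = O(\|b\|)$, and that the weights move by only $O(\eta\|b\|)$. Since $m$ is linear in $b$, every second-order term in its expansion involves a movement of the weights. Thus
\begin{equation}
\label{e:m}
\tilde m = m - \eta\cN\tilde e + O(\eta^2\|b\| + \eta^3).
\end{equation}

{\bf Part (a).} By (\ref{e:m}), $\tilde m = (I - \eta\cN)m + \eta\cN Y + O(\eta^2)$, and $\|I - \eta\cN\|_2 \leq 1-\eta$. Expanding the square gives the claim, with $\xi = 2m^\top\cN Y$.

{\bf Part (b).} Let
\[
\Psi = \|b\|^2 - m^\top\cN^{-1}m .
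\]
The stated bounds on $\Psi$ follow from $\cN \succeq I$ and $m^\top\cN^{-1}m \leq b^\top J_b^\top(J_bJ_b^\top)^{-1}J_bb \leq \|b\|^2$. We have
\begin{align*}
\|\tilde b\|^2 - \|b\|^2 &= -2\eta\,\tilde e^\top m + \eta^2\,\tilde e^\top N\tilde e, \\
\tilde m^\top\cN^{-1}\tilde m - m^\top\cN^{-1}m &= -2\eta\,\tilde e^\top m + \eta^2\,\tilde e^\top\cN\tilde e + O(\eta^2\|m\|\|b\| + \eta^3).
\end{align*}
In the difference, the first-order terms cancel, and $\tilde e^\top(N - \cN)\tilde e \leq 0$.

It remains to account for the change in $\cN^{-1}$. The derivative of $\cN$ in $b$ is $O(\|b\|)$, because $J_\Theta J_\Theta^\top$ is quadratic in $b$, and the weights move by $O(\eta\|b\|)$. So $\tilde\cN^{-1} - \cN^{-1} = \eta A(\tilde e) + O(\eta^2)$, where $A$ is a linear map, determined by $\theta$, of norm $O(\|b\|)$. Using $\tilde m = m + O(\eta)$,
\[
\tilde m^\top(\tilde\cN^{-1} - \cN^{-1})\tilde m = \eta\, m^\top A(\tilde e)\,m + O(\eta^2\|m\|\|b\| + \eta^3).
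\]
The first term on the right has expectation $\eta\, m^\top A(m)\,m = O(\eta\|m\|^3\|b\|)$. This proves (b).

{\bf Part (c).} Let $u = N^{-1}m$, and let $w = \sum_{k<L}V_kb_k$ be the derivative of $m$ along $\Delta$. Both are linear in $b$. Let $R$ be the symmetric solution of $NR + RN = SN + NS^\top$, and set
\[
\chi_\Delta = -u^\top w + \tfrac12u^\top Ru .
\]
The step changes $\ip{\Theta}{\Delta}$ by $-\eta\,\tilde e^\top w$. To find the change in $\chi_\Delta$, first move the biases. This changes $u$ by $-\eta\tilde e$ and $w$ by $-\eta S\tilde e$, and so changes $\chi_\Delta$ by exactly
\[
\eta\,\tilde e^\top w + \eta\,u^\top(S - R)\tilde e + \eta^2\,\tilde e^\top(R/2 - S)\tilde e .
\]
Then move the weights. Since $\chi_\Delta$ is quadratic in $b$, this changes it by $O(\eta\|b\|(\|b\| + \eta)^2)$. Hence
\[
\tilde\phi - \phi = \eta\,u^\top(S - R)\tilde e + \eta^2\,\tilde e^\top(R/2 - S)\tilde e + O(\eta\|b\|^3 + \eta^3),
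\]
which is $O(\eta\|b\| + \eta^2)$.

The first term has expectation $\eta\,u^\top(S - R)Nu$, which is zero by the definition of $R$. The second has expectation $\eta^2\tr((R/2 - S)\Gamma) + O(\eta^2\|b\|^2)$. Substituting $\Gamma = NC + CN$,
\[
\tr(R\Gamma) = \tr((NR + RN)C) = 2\tr(SNC), \qquad \tr(S\Gamma) = \tr(SNC) + \tr(SCN).
\]
So $\tr((R/2 - S)\Gamma) = -\tr(SCN) = -\ip{\Xi}{S} = \ip{F}{\Delta}$, which proves (c).

\end{document}
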